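# Parabolic Regularity of the Real Tensor Nuclear Norm: Counterexamples and Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Kan and Song showed that the nuclear norm of a real matrix is parabolically epi-differentiable and parabolically regular, and that its second subderivative is a quadratic form on the critical cone. In this paper, we ask how far these three properties extend to real tensors of order at least three. The quadratic formula fails in every such format. Parabolic epi-differentiability survives only in the format $2\times2\times2$. Parabolic regularity holds in all formats $2\times m\times n$. It fails, at a tensor of rank two, in all the other formats except possibly $2\times2\times2\times2$, which we leave open. As an application, we show that the parabolic second-order condition characterizes quadratic growth for nuclear norm regularized problems in the formats $2\times m\times n$. For $3\times3\times3$ tensors, the same condition can hold at a point that is not a local minimizer.

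## 1 Introduction

Let $\mathbb T=\mathbb R^{n_1\times\cdots\times n_d}$ with $d\ge2$ and all $n_i\ge2$, and consider the problem
$$\min_{X\in\mathbb T}\ \psi(X)+N(X).\tag{P}$$
Here $\psi$ is of class $\mathcal C^2$ and $N$ is the nuclear norm, whose unit ball is the convex hull of the unit rank-one tensors [6]. Problems of this type occur in tensor completion, tensor regression and robust principal component analysis; see [7]. We call $n_1\times\cdots\times n_d$ the *format* and disregard the order of its factors. The norm $N$ is orthogonally invariant in each mode, and for $d=2$ it is the sum $\|\cdot\|_*$ of the singular values.

For matrices, the second-order theory of (P) is well developed. Cui et al. [3] studied the $\mathcal C^2$-cone reducibility of spectral functions. Mohammadi and Sarabi [10] based a second-order calculus on parabolic epi-differentiability and parabolic regularity, and applied it to eigenvalues in [11]. He, Kan and Song [8] carried this out for functions of singular values. By [8, Theorems 5.3 and 5.6, Corollary 5.9], the following hold when $d=2$, for all $X$ and all $Y\in\partial N(X)$.

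- **(Q)** The second subderivative of $N$ at $X$ for $Y$ agrees with a quadratic form on the critical cone.
- **(E)** $N$ is parabolically epi-differentiable at $X$.
- **(R)** $N$ is parabolically regular at $X$ for $Y$.

From (E) and (R) they obtain twice epi-differentiability and second-order optimality conditions without a gap. Ding, Sarabi and Wang [4] have since characterized twice epi-differentiability for a class of nonconvex eigenvalue functions.

Much less is known for $d\ge3$. Twice epi-differentiability holds in every format, because $N$ is convex and semialgebraic; see Ouyang and Milzarek [12, Proposition 3.3]. This does not say how to compute the second subderivative. Guan et al. [7] studied the subdifferential of $N$, and Friedland and Li [5] gave a semidefinite formula for $N$ in the formats $2\times m\times n$. To our knowledge, (Q), (E) and (R) have not been examined for $d\ge3$. We prove the entries of the following table below its first row.

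| Format | (Q) | (E) | (R) |
|---|---|---|---|
| $m\times n$ | yes | yes | yes |
| $2\times2\times2$ | no | yes | yes |
| any other $2\times m\times n$ | no | no | yes |
| $2\times2\times2\times2$ | no | no | left open |
| all remaining formats | no | no | no |

The main result is the failure of (R). It occurs at the orthogonally decomposable tensors
$$\big(\lambda\,e_1\otimes e_1+(1-\lambda)\,e_2\otimes e_2\big)\otimes e_1\otimes\cdots\otimes e_1$$
with $\lambda<1$ close to $1$. For a suitable subgradient, there is a cheap perturbation of size $t$ that moves rank-one terms a distance of order $t^{1/4}$. A second subgradient rules out this motion along every parabola.

Section 2 collects definitions and basic facts. Section 3 settles (Q) and (E) in all formats. Section 4 proves (R) for $2\times m\times n$ tensors. Section 5 constructs the counterexamples to (R) and applies them to optimality conditions for (P).

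## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, $e_i$ for standard basis vectors, and $E_{ij}=e_ie_j^T$. For nonnegative functions, $f\lesssim g$ means $f\le Cg$ for a constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$. We write $f\sim g$ if $f=(1+o(1))g$.

We follow the terminology of [8, 10]. Since $N$ is convex, Lipschitz and semialgebraic, its parabolic subderivative is an ordinary limit in $(-\infty,+\infty]$:
$$\mathrm d^2N(X)(H\mid W)=\lim_{t\downarrow0}\frac{N(X+tH+\frac12t^2W)-N(X)-tN'(X;H)}{\frac12t^2}.$$
Whether it is finite does not depend on $W$. Parabolic epi-differentiability, as defined in [8, 10], requires this limit to exist and to be finite for some $W$. So it holds at $X$ for $H$ if and only if
$$N(X+tH)=N(X)+tN'(X;H)+O(t^2)\quad\text{as }t\downarrow0.\tag{2.1}$$

Put $\Delta_Y(X')=N(X')-\langle Y,X'\rangle$. Then $Y\in\partial N(X)$ means that $\Delta_Y\ge0$ and $\Delta_Y(X)=0$. For such $Y$, the critical cone is $K(X,Y)=\{H:N'(X;H)=\langle Y,H\rangle\}$, and we set
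$$
\begin{aligned}
\mathrm d^2N(X\mid Y)(H)&=\liminf_{t\downarrow0,\ H'\to H}\ 2t^{-2}\Delta_Y(X+tH'),\\
\pi(X\mid Y)(H)&=\inf_W\ \lim_{t\downarrow0}\ 2t^{-2}\Delta_Y\big(X+tH+\tfrac12t^2W\big).
\end{aligned}
$$
The first function is the second subderivative. On $K(X,Y)$ the second equals $\inf_W\{\mathrm d^2N(X)(H\mid W)-\langle Y,W\rangle\}$. Both are $+\infty$ off $K(X,Y)$. Clearly $\mathrm d^2N(X\mid Y)\le\pi(X\mid Y)$, and parabolic regularity at $X$ for $Y$ means that equality holds.

As $N$ is convex and twice epi-differentiable, $\mathrm d^2N(X\mid Y)$ is nonnegative, convex, lower semicontinuous and positively homogeneous of degree two [13, Propositions 13.5 and 13.20].

### 2.2 Rank-One Decompositions

Let $\mathcal M\subset\mathbb T$ be the compact analytic manifold of unit rank-one tensors. For $Y\in\mathbb T$ and $a\in\mathcal M$, write
$$Y(a)=\langle Y,a\rangle,\qquad f_Y(a)=1-Y(a).$$
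The dual unit ball consists of the tensors $Y$ with $f_Y\ge0$.

A *decomposition* of $X'$ is a finitely supported positive measure $\mu$ on $\mathcal M$ with $\int a\,d\mu=X'$. The least total mass $\|\mu\|$ of a decomposition is $N(X')$, and a decomposition attaining it is called *optimal*. Hence
$$\Delta_Y(X')\le\int f_Y\,d\mu,\quad\text{with equality if }\mu\text{ is optimal}.\tag{2.2}$$

We say that a format *contains* another one if, after permuting modes and adding modes of size one, the smaller space $\mathbb T_0$ is a corner subtensor space of $\mathbb T$. Let $\Pi$ be the orthogonal projection onto $\mathbb T_0$.

**Lemma 2.1.** *The nuclear norm of $\mathbb T_0$ is the restriction of $N$. Let $X\in\mathbb T_0$, and let $Y\in\mathbb T_0$ be a subgradient of this restriction at $X$. Then $Y\in\partial N(X)$. For $H\in\mathbb T_0$, the values $\mathrm d^2N(X\mid Y)(H)$ and $\pi(X\mid Y)(H)$ are the same in both spaces. For $H\in\mathbb T$, we have $\pi(X\mid Y)(H)\ge\pi(X\mid Y)(\Pi H)$. In particular, if (Q), (E) or (R) fails in a format, it fails in every format containing it.*

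*Proof.* The projection $\Pi$ sends each $a\in\mathcal M$ to a tensor of rank at most one and length at most one. This gives the first claim, and also $N(\Pi X')\le N(X')$. Therefore $\Delta_Y(X')\ge\Delta_Y(\Pi X')$ for all $X'\in\mathbb T$. The other claims follow from this inequality, the definitions and (2.1). ∎

## 3 Parabolic Epi-Differentiability of the Tensor Nuclear Norm

In this section, we decide (Q) and (E) by means of a formula for $2\times2\times n$ tensors.

Identify $\mathbb R^2$ with $\mathbb C$. The real bilinear map $(u,v)\mapsto(u\bar v,uv)$ induces a linear isomorphism $\mathbb R^{2\times2}\to\mathbb R^2\times\mathbb R^2$. It carries the unit rank-one matrices onto the pairs $(p,q)$ of unit vectors. We may therefore view a $2\times2\times n$ tensor as a pair $(A,B)$ of real $n\times2$ matrices, with
$$\mathcal M=\{(wp^T,wq^T):|w|=|p|=|q|=1\}.$$
Linear functionals are written as pairs $(C,D)$, acting by $\langle C,A\rangle+\langle D,B\rangle$.

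**Lemma 3.1.** *For $X=(A,B)$ we have $N(X)=\max_{0\le\tau\le1}\varphi(\tau;X)$, where*
$$\varphi(\tau;X)=\big\|[\sqrt{1-\tau}\,A,\ \sqrt\tau\,B]\big\|_*=\operatorname{tr}\big((1-\tau)AA^T+\tau BB^T\big)^{1/2}.$$

*Proof.* By convexity and homogeneity, $(C,D)$ lies in the dual unit ball if and only if $|Cp+Dq|^2\le\max\{|p|^2,|q|^2\}$ for all $p,q$. Yuan's lemma [14] states that if the maximum of two real quadratic forms is nonnegative, then so is some convex combination of them. The condition is thus equivalent to the existence of $\tau\in[0,1]$ such that
$$|Cp+Dq|^2\le(1-\tau)|p|^2+\tau|q|^2\quad\text{for all }p,q.$$
This says that $[C,D]=T\operatorname{diag}(\sqrt{1-\tau}\,I_2,\sqrt\tau\,I_2)$ for a contraction $T$. Maximizing the pairing with $X$ over $T$ and $\tau$ gives the formula. ∎

**Proposition 3.2.** *Property (E) holds in the format $2\times2\times2$.*

*Proof.* By convexity, only the upper bound in (2.1) needs proof. It is trivial for $X=0$.

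Suppose that $X$ has rank one, and scale it so that $X\in\mathcal M$. Then $[\sqrt{1-\tau}A,\sqrt\tau B]$ is a unit rank-one matrix for every $\tau$. At such a matrix, $\|\cdot\|_*$ has a first-order directional expansion with a quadratic remainder [8, Proposition 3.1]. By orthogonal invariance, the remainder is uniform in $\tau$. Moreover, $\varphi(\tau;\cdot)\le N$ with equality at $X$, so the directional derivative of $\varphi(\tau;\cdot)$ at $X$ is at most that of $N$. Hence $\varphi(\tau;X+tH)\le1+tN'(X;H)+O(t^2)$ uniformly in $\tau$, as required.

If $X$ has rank at least two, one of its three flattenings has rank two. After permuting modes, we may assume that $AA^T+BB^T\succ0$. Then $\Gamma(\tau)=(1-\tau)AA^T+\tau BB^T$ is positive definite for $0<\tau<1$. If $\Gamma(0)$ is singular, then for some $c>0$ and all small $\tau>0$,
$$\varphi(\tau;X)\ge\sqrt{1-\tau}\,\varphi(0;X)+c\sqrt\tau>\varphi(0;X).$$
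The same argument applies at $\tau=1$. So $\Gamma\succ0$ on a compact interval $I$ that is a neighborhood in $[0,1]$ of the set $I_0$ of maximizers. The function $\varphi$ is smooth near $I\times\{X\}$, and for $X'$ near $X$ the maximum defining $N(X')$ is attained in $I$.

The map $\Gamma\mapsto\operatorname{tr}\Gamma^{1/2}$ has a negative definite Hessian on positive definite matrices. Thus $\varphi(\cdot\,;X)$ is either constant or strongly concave on $I$. In both cases there is $c>0$ with $\varphi(\tau;X)\le N(X)-c|\tau-\tau_0|^2$, where $\tau_0$ is the point of $I_0$ nearest to $\tau\in I$. Consequently,
$$\varphi(\tau;X+tH)\le N(X)+t\langle\nabla_X\varphi(\tau_0;X),H\rangle-c|\tau-\tau_0|^2+O(t|\tau-\tau_0|+t^2).$$
The right side is at most $N(X)+tN'(X;H)+O(t^2)$, uniformly on $I$. ∎

**Theorem 3.3.** *Property (Q) holds if and only if $d=2$. Property (E) holds if and only if $d=2$ or the format is $2\times2\times2$.*

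*Proof.* By [8], Proposition 3.2 and Lemma 2.1, it suffices to disprove (Q) for $2\times2\times2$, and (E) for $2\times2\times3$ and $2\times2\times2\times2$.

Let $X_0=(I_2,\sqrt2E_{11})$. Then
$$\varphi(\tau;X_0)=\sqrt{1+\tau}+\sqrt{1-\tau}=2-\tfrac14\tau^2+O(\tau^4).$$
The only maximizer is $\tau=0$, and $\varphi$ is smooth near $(0,X_0)$. So the nuclear norm of $\mathbb R^{2\times2\times2}$ is differentiable at $X_0$, with gradient $Y_0=(I_2,0)$. In particular, every direction is critical.

*The format $2\times2\times2$.* Put $H=(0,E_{11})$. For small $t>0$ we have $N(X_0-tH)=2$, so $\mathrm d^2N(X_0\mid Y_0)(-H)=0$. On the other hand, $\langle Y_0,\cdot\rangle\le\varphi(0;\cdot)$ and $\partial_\tau\varphi(0;X_0+tH)=\sqrt2t+\frac12t^2$. As $t\downarrow0$ and $H'\to H$, Taylor's formula gives
$$\Delta_{Y_0}(X_0+tH')\ge\varphi(t;X_0+tH')-\varphi(0;X_0+tH')=\big(\sqrt2-\tfrac14+o(1)\big)t^2.$$
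Thus $\mathrm d^2N(X_0\mid Y_0)(H)>0$. Since quadratic forms are even, (Q) fails.

*The format $2\times2\times3$.* Add a zero row to both matrices of $X_0$, and put $H=(0,E_{32})$. Then
$$N(X_0+tH)=\max_{0\le\tau\le1}\big\{\sqrt{1+\tau}+\sqrt{1-\tau}+t\sqrt\tau\big\}=2+\big(\tfrac34+o(1)\big)t^{4/3},\tag{3.1}$$
which violates (2.1).

*The format $2\times2\times2\times2$.* Put $X=X_0\otimes e_1$ and $H=(0,E_{12})\otimes e_2$. Merging the last two modes cannot increase the nuclear norm. It turns $X+tH$ into the tensor of (3.1), with one more zero row. Hence $N(X+tH)\ge2+(\frac34+o(1))t^{4/3}$, while $N(X)=2$.

It remains to show that $N'(X;H)=0$. Every subgradient at $X$ has the form $Y_0\otimes e_1+(C,D)\otimes e_2$, where
$$(w^Tp)^2+(w^TCp+w^TDq)^2\le1\quad\text{for all unit }w,p,q.$$
Taking $w=p$ gives $p^TCp+p^TDq=0$ for all unit $p,q$, so $D=0$. Thus every subgradient annihilates $H$. ∎

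## 4 Parabolic Regularity for $2\times m\times n$ Tensors

We now show that (R) holds for all tensors with two slices, although (E) usually does not.

Identify a tensor with slices $X_1,X_2\in\mathbb R^{m\times n}$ with the complex matrix $X_1+\mathrm iX_2$. Then $\mathcal M$ consists of the matrices $zuv^T$, where $z\in\mathbb C$, $u\in\mathbb R^m$ and $v\in\mathbb R^n$ have length one. Let $\mathcal L$ be the real space of Hermitian matrices of order $m+n$ whose two diagonal blocks, of orders $m$ and $n$, are real. A decomposition $\mu$ of $X$ gives a matrix
$$\Omega_\mu=\int\begin{bmatrix}uu^T&zuv^T\\ \bar zvu^T&vv^T\end{bmatrix}d\mu\in\mathcal L.$$
It satisfies $\Omega_\mu\succeq0$, $(\Omega_\mu)_{12}=X$ and $\operatorname{tr}\Omega_\mu=2\|\mu\|$.

The next lemma is a version of the formula of Friedland and Li [5], which is dual to a theorem of Ando [1]. Its proof is adapted from [5, Theorem 3.2].

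**Lemma 4.1.** *We have $N(X)=\min\{\frac12\operatorname{tr}\Omega:\Omega\in\mathcal L,\ \Omega\succeq0,\ \Omega_{12}=X\}$.*

*Proof.* The matrices $\Omega_\mu$ show that the minimum is at most $N(X)$. Conversely, let $\Omega$ be feasible. Then $X=\Omega_{11}^{1/2}T\,\Omega_{22}^{1/2}$ for a complex contraction $T$, which is the upper left corner of a unitary matrix $U$ of order $m+n$.

The matrix $U^TU$ is symmetric and unitary, so its real and imaginary parts are commuting real symmetric matrices. Hence $U^TU=O_2Z^2O_2^T$, with $O_2$ real orthogonal and $Z=\operatorname{diag}(z_j)$ unitary. The unitary matrix $O_1=UO_2Z^{-1}$ satisfies $O_1^TO_1=I$, so it is real. From $U=O_1ZO_2^T$ we obtain $X=\sum_jz_jp_jq_j^T$, with the real vectors
$$p_j=[\Omega_{11}^{1/2},0]\,O_1e_j,\qquad q_j=[\Omega_{22}^{1/2},0]\,O_2e_j.$$
Therefore $N(X)\le\frac12\sum_j(|p_j|^2+|q_j|^2)=\frac12\operatorname{tr}\Omega$. ∎

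The point of this representation is that its auxiliary blocks are stable under perturbation.

**Lemma 4.2.** *Suppose that $f_Y\ge0$. There is a real linear map $\Lambda$ such that every optimal decomposition $\mu$ of every $X'$ satisfies*
$$|\Omega_\mu-\Lambda(X')|\le2\sqrt{N(X')\,\Delta_Y(X')}.$$

*Proof.* For $a=zuv^T\in\mathcal M$, let $y\in\mathbb R^m$ be the contraction of $Y$ with $z$ and $v$, and let $y'\in\mathbb R^n$ be its contraction with $z$ and $u$. Then $|y|,|y'|\le1$ and $y^Tu=y'^Tv=Y(a)$. So $|u-y|^2$ and $|v-y'|^2$ are at most $2f_Y(a)$.

The matrices $uy^T$ and $vy'^T$ are real trilinear in $(z,u,v)$. Hence
$$\Lambda(a)=\begin{bmatrix}uy^T&zuv^T\\ \bar zvu^T&vy'^T\end{bmatrix}$$
extends to a real linear map on $\mathbb T$. It differs from the integrand of $\Omega_\mu$ by at most $2\sqrt{f_Y(a)}$. Integrate, and use the Cauchy–Schwarz inequality and (2.2). ∎

The Schur complement step in the next proof expresses the second-order regularity of the semidefinite cone, due to Bonnans, Cominetti and Shapiro [2].

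**Theorem 4.3.** *Property (R) holds in every format $2\times m\times n$.*

*Proof.* Let $Y\in\partial N(X)$, and suppose that $\gamma=\mathrm d^2N(X\mid Y)(H)$ is finite. Choose $t_k\downarrow0$ and $H_k\to H$ with $\Delta_Y(X+t_kH_k)=\frac12\gamma_kt_k^2$ and $\gamma_k\to\gamma$. Let $\Omega$ and $\Omega_k$ come from optimal decompositions of $X$ and $X+t_kH_k$.

By Lemma 4.2, $\Omega=\Lambda(X)$ and $\Omega_k-\Omega=O(t_k)$. Along a subsequence, $(\Omega_k-\Omega)/t_k$ converges to some $D\in\mathcal L$ with $D_{12}=H$. Define $E_k\in\mathcal L$ by
$$\Omega_k=\Omega+t_kD+t_k^2E_k.$$
The linear functional $\ell(\Omega')=\frac12\operatorname{tr}\Omega'-\langle Y,\Omega'_{12}\rangle$ satisfies $\ell(\Omega)=0$ and $\ell(\Omega_k)=\frac12\gamma_kt_k^2$. Hence $\ell(D)=0$ and $\ell(E_k)=\frac12\gamma_k$.

Index blocks by the range ($\alpha$) and the kernel ($\beta$) of $\Omega$, either of which may be trivial. Put $R=D_{\beta\alpha}\Omega_{\alpha\alpha}^{-1}D_{\alpha\beta}$. From $\Omega_k\succeq0$ we get $D_{\beta\beta}\succeq0$. Given $\varepsilon>0$, the Schur complement of $\Omega_k$ also shows that, for all large $k$,
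$$t_k^{-1}D_{\beta\beta}+(E_k)_{\beta\beta}-R\succeq-\tfrac\varepsilon2I.$$
Fix such a $k$. Since $D_{\beta\beta}\succeq0$, the inequality persists when $t_k^{-1}$ is replaced by $t^{-1}$ with $0<t\le t_k$. Taking the Schur complement again, we find that
$$\Omega+tD+t^2(E_k+\varepsilon I)\succeq0\quad\text{for all small }t>0.$$
Put $W=2(E_k)_{12}$. Lemma 4.1 gives
$$\Delta_Y\big(X+tH+\tfrac12t^2W\big)\le t^2\ell(E_k+\varepsilon I)=\tfrac12t^2\big(\gamma_k+(m+n)\varepsilon\big).$$
Thus $\pi(X\mid Y)(H)\le\gamma_k+(m+n)\varepsilon$. Let $k\to\infty$ and then $\varepsilon\downarrow0$. ∎

## 5 Failure of Parabolic Regularity in Larger Formats

In this section, we give a criterion for the failure of (R), verify it in three formats, and draw the consequences for (P).

Let $d\ge3$, and write points of $\mathcal M$ as $a=u\otimes v\otimes x\otimes\cdots$. Put $w_\sigma=\cos\sigma\,e_1+\sin\sigma\,e_2$ and
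$$c(\sigma)=w_\sigma\otimes w_\sigma\otimes e_1\otimes\cdots\otimes e_1,\qquad X_\lambda=\lambda c(0)+(1-\lambda)c(\tfrac\pi2),\quad0<\lambda<1.$$
Let $\mathcal C\subset\mathcal M$ be the circle traced by $c$. Near $c(\sigma)$, we choose the factors of $a$ near those of $c(\sigma)$, so that their entries are analytic functions of $a$.

Suppose that $f_Y$ and $f_{Y^-}$ are nonnegative and vanish on $\mathcal C$. By (2.2), both $Y$ and $Y^-$ belong to $\partial N(X_\lambda)$, and $N(X_\lambda)=1$. Put $f=f_Y$ and $g=f_Y+f_{Y^-}$, and consider the following conditions.

- **(A1)** Outside each neighborhood of $c(0)$, we have $f\gtrsim\operatorname{dist}(\cdot,\mathcal C)^2$.
- **(A2)** There are analytic coordinates $(\sigma,s,r)\in\mathbb R\times\mathbb R\times\mathbb R^k$ on $\mathcal M$ near $c(0)$, in which $c(\sigma)=(\sigma,0,0)$, $\partial x_2/\partial s\ne0$ at the origin, and
$$f\asymp|r|^2+s^4+s^2\sigma^4,\qquad g\asymp|r|^2+s^4+s^2\sigma^2.$$

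**Proposition 5.1.** *Assume (A1) and (A2). There are tensors $G,H$ with $b:=\langle G,H\rangle>1$ such that, for every $\lambda\in(0,1)$, we have $-H\notin K(X_\lambda,Y)$ and*
$$\mathrm d^2N(X_\lambda\mid Y)(H)\le\frac{2b}\lambda,\qquad\pi(X_\lambda\mid Y)(H')\ge2\max\{\langle G,H'\rangle,0\}^2\quad\text{for all }H'.\tag{5.1}$$
*In particular, $N$ is not parabolically regular at $X_\lambda$ for $Y$ when $1/b<\lambda<1$.*

*Proof.* *Step 1: a normal form.* Put $\rho=|r|+s^2+|s|\sigma^2$, so that $f\asymp\rho^2$ near the origin. As $t\to0$, we have $f(\sigma,ts,tr)=O(t^2)$ and $f(t\sigma,t^2s,t^4r)=O(t^8)$. So each Taylor monomial $\sigma^is^jr^l$ of $f$ has $j+|l|\ge2$ and $i+2j+4|l|\ge8$. Such a monomial is divisible by a product of two, possibly equal, members of the list $r_1,\dots,r_k,s^2,s\sigma^2$. It follows that
$$f=\mathsf Q(r,s^2,s\sigma^2)+o(\rho^2)$$
for a quadratic form $\mathsf Q$.

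Scaling the bound $f\gtrsim\rho^2$ gives $\mathsf Q(r,s^2,s\sigma^2)\gtrsim\rho^2$ for all $(\sigma,s,r)$. The vectors $\pm(r,s^2,s\sigma^2)$ are dense, so $\mathsf Q$ is positive definite. We complete squares by adding multiples of $s^2$ and $s\sigma^2$ to the coordinates $r_i$, and then replace $s$ by a nonzero multiple of itself. These changes preserve (A2) and give
$$f=\mathsf R(r)+s^4+2Bs^3\sigma^2+As^2\sigma^4+o(\rho^2),\tag{5.2}$$
where $\mathsf R$ is a positive definite quadratic form, $A>0$ and $B\le0$.

*Step 2: the tensor $G$.* Put $Y^0=c(0)+c(\frac\pi2)$ and $h=f_{Y^0}$. Then $h\ge1-|x_1|\ge\frac12x_2^2$, and $h$ vanishes on $\mathcal C$. Thus $Y^0\in\partial N(X_\lambda)$ and $h\lesssim\operatorname{dist}(\cdot,\mathcal C)^2$. By the condition on $x_2$ in (A2), there is $\kappa>0$ with
$$h=(\kappa+o(1))s^2+O(|r||s|+|r|^2).\tag{5.3}$$
Let $G_2=(Y-Y^0)/\kappa$, so that $G_2(a)=(h(a)-f(a))/\kappa$.

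Both $u_2$ and $v_2$ equal $\sin\sigma+O(|s|+|r|)$, and $x_2=(\kappa'+o(1))s+O(|r|)$ with $\kappa'\ne0$. Let $G_1=e_2\otimes e_2\otimes e_2\otimes e_1\otimes\cdots\otimes e_1/\kappa'$. Then $G_1$ and $G_2$ vanish on $\mathcal C$, and
$$G_1(a)=s\sigma^2+o(\rho),\qquad G_2(a)=s^2+o(\rho).\tag{5.4}$$
By (5.4) near $c(0)$ and (A1) elsewhere, there is $\varepsilon>0$ with $\varepsilon|G_1|\le\sqrt f$ on $\mathcal M$. Put $G=G_2+\varepsilon G_1$.

We claim that for every $\eta>0$ there is a constant $C_\eta$ such that, on $\mathcal M$,
$$G\le(1+\eta)\sqrt f+C_\eta\,g^{2/3},\qquad g\le\eta h+C_\eta f.\tag{5.5}$$
Choose $\delta>0$ so small that $2|B|\delta<1$ and $(1+\varepsilon\delta)(1-2|B|\delta)^{-1/2}<1+\eta$. Near $c(0)$ there are two cases.

- If $\sigma^2\le\delta|s|$, then $G\le(1+\varepsilon\delta)s^2+o(\sqrt f)$, while (5.2) gives $(1-2|B|\delta)s^4\le(1+o(1))f$.
- If $\sigma^2>\delta|s|$, then $\delta|s|^3\le s^2\sigma^2\lesssim g$, while $G\le s^2+(1+o(1))\sqrt f$.

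So the first inequality holds in a small neighborhood of $c(0)$. The second holds in such a neighborhood because $g\lesssim f+\sigma^2s^2$ and, by (5.3), $s^2\lesssim h+f$. Outside the neighborhood, (A1) gives $h+g\lesssim f$. There we also have $G_2\le h/\kappa\lesssim g\lesssim g^{2/3}$ and $\varepsilon G_1\le\sqrt f$. This proves (5.5).

*Step 3: the lower bound along parabolas.* Let $X(t)=X_\lambda+tH'+\frac12t^2W$, and suppose that $2t^{-2}\Delta_Y(X(t))\to\gamma<\infty$. Let $\mu_t$ be an optimal decomposition of $X(t)$. By (2.2),
$$\|\mu_t\|\to1,\qquad\int f\,d\mu_t=\big(\tfrac\gamma2+o(1)\big)t^2,\qquad\int h\,d\mu_t=O(t).$$
As $\eta$ is arbitrary, the second inequality in (5.5) yields $\int g\,d\mu_t=o(t)$. But
$$\int g\,d\mu_t=2\int f\,d\mu_t+\langle Y-Y^-,X(t)\rangle=t\langle Y-Y^-,H'\rangle+O(t^2).$$
The linear term must vanish, so $\int g\,d\mu_t=O(t^2)$. Integrating the first inequality in (5.5) and using Hölder's inequality, we obtain
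$$t\langle G,H'\rangle+O(t^2)\le(1+\eta)\Big(\|\mu_t\|\int f\,d\mu_t\Big)^{1/2}+O(t^{4/3}).$$
Divide by $t$, let $t\downarrow0$, and then let $\eta\downarrow0$. This gives $\langle G,H'\rangle\le\sqrt{\gamma/2}$, which proves the second bound in (5.1).

*Step 4: a cheaper curve.* Let $a(\sigma,s)$ be the point with coordinates $(\sigma,s,0)$, and expand
$$a(\sigma,s)=c(\sigma)+s\,a_1(\sigma)+s^2a_2(\sigma)+O(s^3).\tag{5.6}$$
Put $\theta=\varepsilon/A$ and $H=a_2(0)+\frac\theta4a_1''(0)$. For small $s>0$, let $\sigma=\sqrt{\theta s}$. Let $\nu_s$ have mass $\frac14$ at each of $a(\pm\sigma,s)$ and mass $\frac12$ at $a(0,-s)$. Then
$$\int a\,d\nu_s=\big(1-\tfrac12\sin^2\sigma\big)c(0)+\tfrac12\sin^2\sigma\,c(\tfrac\pi2)+s^2H+o(s^2).$$
Applying $G_2$ and $G$ to this identity and using (5.4), we get
$$\langle G_2,H\rangle=1,\qquad b=\langle G,H\rangle=1+\tfrac12\varepsilon\theta>1.$$
The first equality gives $N'(X_\lambda;-H)\ge\langle Y^0,-H\rangle>\langle Y,-H\rangle$, so $-H$ is not critical. By (5.2), $B\le0$ and $A\theta=\varepsilon$,
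$$\int f\,d\nu_s=\big(1+B\theta+\tfrac12A\theta^2+o(1)\big)s^4\le(b+o(1))s^4.$$

Add to $\lambda\nu_s$ the mass $\frac\lambda2\sin^2\sigma$ at $c(0)$ and the mass $1-\lambda-\frac\lambda2\sin^2\sigma$ at $c(\frac\pi2)$. For small $s$, the result is a decomposition of $X_\lambda+tH+o(t)$ with $t=\lambda s^2$. The integral of $f$ against it is at most $(b/\lambda+o(1))t^2$. By (2.2), this proves the first bound in (5.1). ∎

In the examples we use the following elementary facts. If $|x|=1$ and $|\Phi|\le1$, then
$$2\big(1-\langle\Phi,x\rangle\big)=|x-\Phi|^2+1-|\Phi|^2.\tag{5.7}$$
When $x$ and $\Phi$ are near $e_1$, the term $(x_1-\Phi_1)^2$ may be dropped from the right side at the cost of a constant factor. Indeed, $x_1^2-\Phi_1^2=1-|\Phi|^2-\sum_{j\ge2}(x_j^2-\Phi_j^2)$.

**Lemma 5.2.** *In the format $3\times3\times3$, there are $Y$ and $Y^-$ satisfying (A1) and (A2).*

*Proof.* For unit vectors $u,v\in\mathbb R^3$ and $i=1,2$, put
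$$T=u_1v_1+u_2v_2,\qquad P=u_3v_3,\qquad D_0=u_1v_2-u_2v_1,$$
$$S_i=u_iv_3+u_3v_i,\qquad D_i=u_iv_3-u_3v_i.$$
Define $Y(u\otimes v\otimes x)=\langle\Phi,x\rangle$, where
$$\Phi=\Big(T+\tfrac12P,\ \ \tfrac12(S_1+D_2),\ \ \tfrac1{\sqrt2}D_1\Big).$$
Define $Y^-$ in the same way, with the sign of $\Phi_3$ reversed. The identities
$$1=(T+P)^2+D_0^2+D_1^2+D_2^2,\qquad4TP=S_1^2+S_2^2-D_1^2-D_2^2,\qquad S_1D_2=S_2D_1-2PD_0$$
give
$$1-|\Phi|^2=\big(D_0+\tfrac12P\big)^2+\tfrac14(S_2-D_1)^2+\tfrac12P^2+\tfrac12D_2^2.\tag{5.8}$$
By (5.7), $f_Y$ and $f_{Y^-}$ are nonnegative and vanish on $\mathcal C$. Moreover, on all of $\mathcal M$,
$$f\asymp|x-\Phi|^2+D_0^2+(S_2-D_1)^2+P^2+D_2^2,\qquad g\asymp f+D_1^2.\tag{5.9}$$

Suppose that $f(a)=0$, so that $u_3v_3=0$. If only one of $u_3,v_3$ vanished, the equations $D_2=S_2-D_1=0$ would force $u=0$ or $v=0$. Hence $u_3=v_3=0$. The equations $D_0=0$ and $x=\Phi$ now give $a\in\mathcal C$.

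At $c(\sigma)$, the Jacobian determinant of $(S_2-D_1,D_2)$ with respect to $(u_3,v_3)$ is $2\sin^2\sigma$. So the five functions $D_0$, $S_2-D_1$, $D_2$, $x_2-\Phi_2$ and $x_3-\Phi_3$ have independent differentials at each point of $\mathcal C\setminus\{c(0)\}$. Since $\dim\mathcal M=6$, compactness gives (A1).

Near $c(0)$, take the coordinates
$$\sigma=\arctan(u_2/u_1),\qquad s=u_3,\qquad r=(D_0,\ S_2-D_1,\ x_2-\Phi_2,\ x_3-\Phi_3).$$
On the surface $r=0$ we have $v_3\sim s$, $S_1\sim2s$, $D_1=S_2=S_1\tan\sigma$ and $D_2=D_1\tan\sigma$. On this surface, therefore,
$$P\sim s^2,\qquad D_1\sim2s\sigma,\qquad D_2\sim2s\sigma^2,\qquad x_2\sim s.$$
Off the surface, these functions change by $O(|r|)$. Now (A2) follows from (5.9) and the remark after (5.7). ∎

**Lemma 5.3.** *In each of the formats $2\times3\times2\times2$ and $2\times2\times2\times2\times2$, there are $Y$ and $Y^-$ satisfying (A1) and (A2).*

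*Proof.* For unit vectors $x,y\in\mathbb R^2$, put $\xi=x_2y_1$, $s=x_1y_2$ and $\zeta=x_2y_2$. Then $x_1^2y_1^2+\xi^2+s^2+\zeta^2=1$ and $x_1y_1\zeta=\xi s$. For real $\alpha,\beta,\gamma$ with $|\alpha|<1$, the vector $\Psi=(x_1y_1+\gamma\zeta,\ \alpha\xi+\beta s)$ therefore satisfies
$$1-|\Psi|^2=(1-\alpha^2)(\xi-ps)^2+\frac J{1-\alpha^2}s^2+(1-\gamma^2)\zeta^2,\tag{5.10}$$
where
$$p=\frac{\gamma+\alpha\beta}{1-\alpha^2},\qquad J=(1-\alpha^2)(1-\beta^2)-(\gamma+\alpha\beta)^2.$$
Put also $q=\alpha p+\beta$. In both formats, $\alpha,\beta,\gamma$ will be trigonometric polynomials in $\sigma$ such that
$$|\alpha|,|\gamma|<1,\qquad J\asymp\sin^4\sigma,\qquad p=1\ \text{when}\ \sin\sigma=0,\qquad(p'(0),q'(0))\ne(0,0).\tag{5.11}$$
Under (5.11), the right side of (5.10) is nonnegative, and it vanishes only when $x_2=y_2=0$.

*The format $2\times3\times2\times2$.* Write $a=u\otimes v\otimes x\otimes y$ with $u=w_\sigma$ and $v\in\mathbb R^3$. Put
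$$\alpha=\tfrac12(u_1+u_2),\qquad\beta=\tfrac12(u_1-u_2),\qquad M=\operatorname{diag}(\tfrac12,\tfrac56),\qquad\gamma=u^TMu.$$
Then $\gamma+\alpha\beta=\frac34-\frac16u_2^2$, $1-\alpha^2=\frac34-\frac12u_1u_2$ and $1-\beta^2=\frac34+\frac12u_1u_2$. Hence $J=\frac29\sin^4\sigma$ and $p'(0)=\frac23$, and (5.11) holds.

Define $Y(a)=\langle\Phi,v\rangle$, where
$$\Phi=\big(x_1y_1u+\zeta Mu,\ \ \alpha\xi+\beta s\big)\in\mathbb R^3.$$
Then $1-|\Phi|^2$ equals the right side of (5.10), with its last coefficient replaced by $1-|Mu|^2\ge\frac{11}{36}$. By (5.7), $f$ is nonnegative and its zero set is $\mathcal C$. In the frame $(w_\sigma,w_{\sigma+\pi/2},e_3)$, the vector $\Phi$ has coordinates $(\Psi_1,O(\zeta),\Psi_2)$. Let $\delta$ and $\omega$ be the second and third coordinates of $v$ in this frame.

*The format $2\times2\times2\times2\times2$.* Write $a=u\otimes v\otimes x\otimes y\otimes z$. Consider the following quadratic forms in $w\in\mathbb R^2$:
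$$\alpha=\beta=\tfrac12(w_1^2+w_1w_2+w_2^2),\qquad\gamma=\tfrac12w_1^2-w_1w_2,$$
$$F(w)=\big(|w|^2x_1y_1+\gamma\zeta\big)z_1+\alpha(\xi+s)z_2.$$
At $w=w_\sigma$ we have $\frac14\le\alpha\le\frac34$, $|\gamma|\le\frac{1+\sqrt5}4$ and $1-\gamma-2\alpha^2=\frac12\sin^4\sigma$. Hence
$$J=\tfrac12(1+\gamma)\sin^4\sigma,\qquad p=1-\frac{\sin^4\sigma}{2(1-\alpha^2)},\qquad q'(0)=1,$$
and (5.11) holds. Since $F(w_\sigma)=\langle\Psi,z\rangle$, we get $|F(w_\sigma)|\le1$, with equality only when $x_2=y_2=z_2=0$.

Let $Y(a)$ be the symmetric bilinear form of $F$, evaluated at $(u,v)$. With $u=w_{\sigma+\delta}$ and $v=w_{\sigma-\delta}$,
$$f=\cos^2\delta\,\big(1-F(w_\sigma)\big)+\sin^2\delta\,\big(1+F(w_{\sigma+\pi/2})\big)\ge0.$$
At a zero of $f$ we have $x_2=y_2=z_2=0$, and then $1=Y(a)=x_1y_1z_1\langle u,v\rangle$. So the zero set is again $\mathcal C$. Put $\omega=z_2$.

*Both formats.* The functions $(\sigma,s,\xi,\delta,\omega)$ are local coordinates near each point of $\mathcal C$. By (5.10), (5.7) and the remark after (5.7),
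$$f\asymp\delta^2+(\omega-\alpha\xi-\beta s)^2+(\xi-ps)^2+s^2\sin^4\sigma+\xi^2s^2.$$
This gives (A1). With $r=(\delta,\ \xi-p(\sigma)s,\ \omega-q(\sigma)s)$, it also gives $f\asymp|r|^2+s^4+s^2\sigma^4$ near $c(0)$. In these coordinates, $\partial x_2/\partial s=1$ at the origin.

Let $Y^-$ be obtained from $Y$ by the reflection $e_2\mapsto-e_2$ in the first two modes. The reflection changes the signs of $\sigma$ and $\delta$, and fixes $s,\xi,\omega$. It therefore replaces $r$ by
$$\big(-r_1,\ \ r_2+(p(\sigma)-p(-\sigma))s,\ \ r_3+(q(\sigma)-q(-\sigma))s\big).$$
Since $(p'(0),q'(0))\ne(0,0)$, we obtain $g\asymp|r|^2+s^4+s^2\sigma^2$. This proves (A2). ∎

We can now state the main result.

**Theorem 5.4.** *Let $d\ge3$, and suppose that the format is not $2\times2\times2\times2$. Then (R) holds if and only if the format is $2\times m\times n$ for some $m,n$. In the other cases, after a permutation of the modes, (R) fails at the rank-two tensor $X_\lambda$ for all $\lambda<1$ sufficiently close to $1$.*

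*Proof.* Theorem 4.3 covers the formats $2\times m\times n$. Each of the other formats contains $3\times3\times3$, $2\times3\times2\times2$ or $2\times2\times2\times2\times2$. Apply Lemmas 5.2 and 5.3, Proposition 5.1 and Lemma 2.1. ∎

Adding one slice to the example of Lemma 5.2 makes the second subderivative vanish in a direction where the parabolic value is positive.

**Proposition 5.5.** *In the format $3\times3\times4$ there are $\widehat Y$ and $H$ such that, for every $\lambda\in(0,1)$, we have $\widehat Y\in\partial N(X_\lambda)$ and*
$$\mathrm d^2N(X_\lambda\mid\widehat Y)(H)=0,\qquad\pi(X_\lambda\mid\widehat Y)(\pm H)\ge\tfrac1{16}.$$

*Proof.* Keep the notation of Lemma 5.2, now with $x\in\mathbb R^4$, and extend $Y$ and $Y^-$ by a zero slice. Put $\widehat\Phi=(\Phi,\frac12(P+D_2))$, $\widehat Y(a)=\langle\widehat\Phi,x\rangle$ and $\hat f=f_{\widehat Y}$. By (5.7) and (5.8),
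$$2\hat f=|x-\widehat\Phi|^2+\big(D_0+\tfrac12P\big)^2+\tfrac14(S_2-D_1)^2+\tfrac14(P-D_2)^2.\tag{5.12}$$
So $\hat f\ge0$, $\hat f$ vanishes on $\mathcal C$, and $\widehat Y\in\partial N(X_\lambda)$.

*The direction $H$.* Near $c(0)$, the equations $D_0=-\frac12P$, $S_2=D_1$ and $x=\widehat\Phi/|\widehat\Phi|$ define an analytic surface $a(\sigma,s)$, where $\sigma=\arctan(u_2/u_1)$ and $s=u_3$. Expand it as in (5.6). On this surface, $\hat f\asymp(P-D_2)^2$, $P\sim s^2$ and $S_1\sim2s$. The identities $u_1S_2=u_2S_1+u_3D_0$ and $u_1D_2=u_2D_1-u_3D_0$ then give
$$D_1=O(|s\sigma|+|s|^3),\qquad P-D_2=s\big(s-2\sigma^2+o(|s|+\sigma^2)\big).$$
For small $s>0$ there are thus numbers $\sigma_\pm\sim\pm\sqrt{s/2}$ with $\hat f(a(\sigma_\pm,s))=0$. Choose $m_\pm>0$ with $m_++m_-=1$ and $m_+\sigma_++m_-\sigma_-=0$. As $s\downarrow0$,
$$s^{-2}\Big(\sum_\pm m_\pm\big(a(\sigma_\pm,s)-c(\sigma_\pm)\big)-s\,a_1(0)\Big)\longrightarrow H:=a_2(0)+\tfrac14a_1''(0).\tag{5.13}$$

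The zero set $\mathcal Z$ of $\mathrm d^2N(X_\lambda\mid\widehat Y)$ is a closed convex cone. By (2.2), it contains every zero of $\hat f$. It contains $-c(\sigma)$, because $X_\lambda-tc(\sigma)$ is a positive combination of points of $\mathcal C$ for small $t$. It also contains $-a_1(0)$. Indeed, replacing $c(0)$ by $a(0,-t/\lambda)$ in $X_\lambda$ gives a tensor $X_\lambda-ta_1(0)+O(t^2)$ at which $\Delta_{\widehat Y}=O(t^4)$. By (5.13), $H\in\mathcal Z$.

*The lower bound.* Put $G=e_3\otimes e_3\otimes e_1$ and $G'=2\widehat Y-Y-Y^-$. On $\mathcal M$ we have $G=Px_1$ and $G'=g-2\hat f$. Both tensors annihilate $c(\sigma)$ and $a_1(0)$. At the points $a(\sigma_\pm,s)$ we have $G\sim s^2$ and
$$0\le G'=g\lesssim P^2+D_0^2+D_1^2+D_2^2=O(s^3).$$
Hence (5.13) gives $\langle G,H\rangle=1$ and $\langle G',H\rangle=0$.

By (5.7) and (5.8), each of $P,D_0,D_1,D_2,S_2$ is $O(\sqrt g)$ on $\mathcal M$. So are $u_2v_3=\frac12(S_2+D_2)$ and $u_3v_2=\frac12(S_2-D_2)$. The vector identities
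$$v_3D_2\,u=\big(u_2v_3D_1-PD_0,\ u_2v_3D_2,\ PD_2\big),\qquad u_3D_2\,v=\big(u_3v_2D_1-PD_0,\ u_3v_2D_2,\ PD_2\big)$$
show that $v_3D_2$ and $u_3D_2$ are $O(g)$. Thus $|P|D_2^2\lesssim g^2$.

If $|D_2|\ge\frac12|P|$, this gives $|P|\lesssim g^{2/3}$. Otherwise $|P|\le2|P-D_2|\le(32\hat f)^{1/2}$, by (5.12). Consequently,
$$|G|\le(32\hat f)^{1/2}+Cg^{2/3}\quad\text{on }\mathcal M.\tag{5.14}$$

Let $X(t)=X_\lambda\pm tH+\frac12t^2W$ with $2t^{-2}\Delta_{\widehat Y}(X(t))\to\gamma<\infty$, and let $\mu_t$ be an optimal decomposition of $X(t)$. Then
$$\int g\,d\mu_t=2\int\hat f\,d\mu_t+\langle G',X(t)\rangle=O(t^2).$$
Integrating (5.14), as in Step 3 of Proposition 5.1, gives $1\le\sqrt{16\gamma}$. ∎

As an application, we return to problem (P). Let $X$ be stationary, that is, $Y:=-\nabla\psi(X)\in\partial N(X)$. We say that *quadratic growth* holds at $X$ if there is $c>0$ with $(\psi+N)(X')\ge(\psi+N)(X)+c|X'-X|^2$ for all $X'$ near $X$. By [13, Exercise 13.18 and Theorem 13.24], the function
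$$H\mapsto\nabla^2\psi(X)(H,H)+\mathrm d^2N(X\mid Y)(H)\tag{5.15}$$
is nonnegative if $X$ is a local minimizer. It is positive for all $H\ne0$ if and only if quadratic growth holds. The corresponding parabolic condition is
$$\nabla^2\psi(X)(H,H)+\inf_W\big\{\mathrm d^2N(X)(H\mid W)-\langle Y,W\rangle\big\}>0\quad\text{for all }H\in K(X,Y)\setminus\{0\}.\tag{5.16}$$
For matrices, (5.16) characterizes quadratic growth [8, Theorems 5.6 and 5.8].

**Theorem 5.6.** *The following assertions hold for problem (P).*

(i) *In the formats $2\times m\times n$, condition (5.16) at a stationary point is equivalent to quadratic growth.*

(ii) *In every other format of order at least three, except possibly $2\times2\times2\times2$, there is a nonconvex quadratic $\psi$ for which (5.16) holds at a stationary point that is not a local minimizer.*

(iii) *In every format containing $3\times3\times4$, there is a convex quadratic $\psi$ for which (5.16) holds at a minimizer where quadratic growth fails.*

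*Proof.* Assertion (i) follows from Theorem 4.3.

For (ii), take $Y,G,H,b$ from Proposition 5.1 in one of the formats of Lemmas 5.2 and 5.3. By Lemma 2.1, the conclusions of that proposition remain valid in the given format. Fix $\lambda\in(1/b,1)$ and $k\in(1/(\lambda b),1)$. For $L>0$, define
$$\psi(X_\lambda+E)=-\langle Y,E\rangle-k\langle G,E\rangle^2+L\operatorname{dist}(E,\mathbb RH)^2.$$
The point $X_\lambda$ is stationary. The value of (5.15) at $H$ is at most $-2kb^2+2b/\lambda<0$, so $X_\lambda$ is not a local minimizer.

If $H'$ is critical and $\langle G,H'\rangle>0$, then (5.1) bounds the left side of (5.16) below by $2(1-k)\langle G,H'\rangle^2>0$. The critical unit vectors $H'$ with $\langle G,H'\rangle\le0$ form a compact set. This set misses $\mathbb RH$, because $\langle G,H\rangle>0$ and $-H$ is not critical. Since $\pi\ge0$, the inequality in (5.16) holds on this set once $L$ is large.

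For (iii), take $\widehat Y$ and $H$ from Proposition 5.5, use Lemma 2.1, and define
$$\psi(X_\lambda+E)=-\langle\widehat Y,E\rangle+\operatorname{dist}(E,\mathbb RH)^2.$$
The problem is convex, so the stationary point $X_\lambda$ is a minimizer. The first term in (5.16) is positive off $\mathbb RH$, and the second is positive at the nonzero points of $\mathbb RH$. Both terms are nonnegative, so (5.16) holds. However, (5.15) vanishes at $H$, so quadratic growth fails. ∎

## 6 Conclusion

The three second-order properties of the matrix nuclear norm stop at different places among real tensor formats. The quadratic formula for the second subderivative is confined to matrices. Parabolic epi-differentiability extends to the single format $2\times2\times2$. Parabolic regularity extends to all formats $2\times m\times n$, and with it the parabolic characterization of quadratic growth. Both fail in every other format of order at least three, with one case undecided: we do not know whether the nuclear norm of $\mathbb R^{2\times2\times2\times2}$ is parabolically regular.
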